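# Controller Synthesis from Noisy Input-Output Data with Unknown System Order: A Sharp Signal-to-Noise Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study output-feedback stabilization of a stabilizable and observable discrete-time linear system of unknown order. The recorded inputs and outputs both carry measurement noise with a known isotropic energy bound. We compress the data into a regularized spectral estimate and obtain a controller from one indefinite Riccati equation. Let $\beta$ be a known strict lower bound on the optimal coprime-factor stability margin, discounted by a factor that tends to one as the data window grows. The design succeeds whenever the signal-to-noise ratio along sinusoidal trajectories exceeds $4/\beta^2$. A variant needs no such bound and attains the corresponding threshold as the window grows. For each $\beta\in(0,1)$ and all long windows, no design of linear time-invariant controllers can replace 4 by a smaller constant. Two examples show an unbounded gain in tolerated noise over the design of Li, Bisoffi, De Persis and Monshizadeh.

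*Key words:* data-based control, measurement noise, output feedback, robust control, Riccati equation, fundamental limitations

## 1 Introduction

Direct data-driven control turns recorded trajectories into a feedback law without first fitting a model. Its basic test case is the stabilization of a linear time-invariant (LTI) system. In a realistic experiment the state is hidden, its dimension is uncertain, and every recorded signal is noisy.

Li, Bisoffi, De Persis and Monshizadeh [1] treated multi-input multi-output (MIMO) systems with noise on both inputs and outputs. Their main theorems state that, if a data-based linear matrix inequality (LMI) is feasible, it returns a stabilizing controller. They require the observability index $\ell$. If the order $n$ is smaller than $p\ell$, where $p$ is the number of outputs, they also require $n$ and a suitable artificial system to be connected in parallel with the plant. In addition, all state directions must be excited above the noise, including stable ones of negligible effect.

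This leaves two questions. Can one do without the structural knowledge? How much noise can a design be guaranteed to tolerate?

*Related works:*
Stacking past inputs and outputs into a state underlies [1–4]. Kaminaga and Sasahara [5] give necessary and sufficient LMIs for quadratic stabilization under a general perturbation model, without the signal-to-noise assumption of [1]. Kristović, Jokić and Lazar [6,7] obtain nonconservative performance synthesis for $n\le p\ell$ when a disturbance enters the autoregressive equation. Continuous time is treated in [8]. These robust designs ask one controller to work for all consistent models of a prescribed lag. Under measurement noise, one weakly reachable stable mode can make that impossible, as Section 5 shows.

Stabilizability as prior knowledge is studied in [9], and learning only the unstable component from stochastic experiments in [10]. Exact noise limits for scalar systems without measurement errors appear in [11].

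Our tools are classical. The stability margin comes from [12], and its connection with pointwise distances and winding numbers from [13]. Identifying the graph of a plant, rather than its parameters, was pursued in [14,15]. The spectral estimate is Capon's [16] with diagonal loading [17]. Synthesis by $J$-spectral factorization goes back to [18], and the factorization of positive-negative multipliers is treated in [19,20].

*Contribution and proposed approach:*
Let $b^\star$ be the optimal stability margin of a stabilizable and observable plant, and let $L$ be the length of the data window. Let $\theta$ bound the noise energy in every direction, and let $\alpha$ be the level at which the clean data contain the sinusoidal trajectories of the plant. A factor $\varrho_L\le1$ accounts for the finite window. It is positive for all $L>\ell$ and equals $1-O(1/L)$.

* If $\beta\in(0,\varrho_Lb^\star)$ is known and $\alpha/\theta>4/\beta^2$, a Riccati equation built from the data is solvable and yields a stabilizing controller with an explicit margin (Theorem 1). The design uses neither $n$ nor $\ell$ nor an artificial system. Solvability is a conclusion of the theorem.
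* A variant uses only the data, $\theta$ and $L$. It succeeds at any fixed ratio above $4/b^{\star2}$ once $L$ is large enough (Theorem 2).
* The constant 4 is optimal in both statements, among all designs that return an LTI controller (Theorem 3).

In amplitude, the tolerable noise-to-signal ratio for long windows is thus one half of the optimal stability margin. To our knowledge, this threshold has not been identified before.

Our prior knowledge concerns the margin, whereas that of [1] concerns the order, and the threshold is a worst-case one. For a particular record of a plant with known order, the LMI of [1] may therefore be feasible when our condition fails. Remark 2 shows that our Riccati step, with another weight, also recovers [1, Thm. 1].

*Outline:*
Section 2 introduces the margin and the window factor. Section 3 states the problem. Section 4 contains the designs and their optimality, and Section 5 gives two examples. The longer proofs are in the appendices.

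## 2 Preliminaries

### 2.1 Notation

We write $(v_1,\dots,v_j)$ for stacked vectors, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $M^*$ for the conjugate transpose. The unit circle is $\mathbb T$. The normalized integral over $\mathbb T$ is $\int$, and the maximum norm over $\mathbb T$ is $\|\cdot\|_\infty$.

The proper real rational matrices without poles in $|z|\ge1$ form $RH_\infty$. A square matrix is a *unit* if it and its inverse lie in $RH_\infty$. Polynomials in $z^{-1}$ act on signals, with $z^{-1}$ as the unit delay. For a signal $w$ on $\{0,\dots,T\}$, the Hankel matrix $\mathcal H_j(w)$ has the columns $(w(k-j+1),\dots,w(k))$, $k=j-1,\dots,T$.

### 2.2 Sinusoidal trajectories and their properties

Consider
$$x^+=Ax+Bu,\qquad y=Cx, \tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. Let $(A,B)$ be stabilizable, and let $(A,C)$ be observable with index $\ell$. Put $w:=(y,u)$, $q:=p+m$ and $P(z):=C(zI-A)^{-1}B$.

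For $|z|\ge1$, the amplitudes of the trajectories proportional to $z^k$ form the *graph*
$$\mathcal G(z):=\{(Cx,u): zx=Ax+Bu\}\subset\mathbb C^q. \tag{2}$$
Choose $K_0$ with $A+BK_0$ Schur. The substitution $v=u-K_0x$ shows that $\mathcal G(z)=\operatorname{im}G(z)$, where
$$G(z):=\begin{bmatrix}C\\K_0\end{bmatrix}(zI-A-BK_0)^{-1}B+\begin{bmatrix}0\\I_m\end{bmatrix}. \tag{3}$$
The blocks of $G$ are right coprime factors of $P$, and $G(z)$ has rank $m$. Let $\Pi(z)$ be the orthogonal projector onto $\mathcal G(z)$, and let $\Pi^\perp:=I-\Pi$. Both are continuous on $\mathbb T$.

A *controller* is a causal, finite-dimensional, real LTI system from $y$ to $u$. It *stabilizes* (1) if the interconnection is asymptotically stable. Write its transfer matrix as $K=H_uH_y^{-1}$, with right coprime factors in $RH_\infty$. Set $H:=\left[\begin{smallmatrix}H_y\\H_u\end{smallmatrix}\right]$, and call $\mathcal K(z):=\operatorname{im}H(z)$ the graph of the controller. If the controller stabilizes (1), then $[H\ G]$ is a unit. The converse holds for a minimal realization of $K$ [21].

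The margin of a stabilizing controller and the optimal margin are
$$b(K):=\min_{z\in\mathbb T}\ \min_{w\in\mathcal K(z),\,|w|=1}|\Pi^\perp(z)w|,\qquad b^\star:=\sup_{K\text{ stabilizing}}b(K)\in(0,1]. \tag{4}$$
This is the usual normalized coprime-factor margin [12,13], that is,
$$b(K)^{-1}=\left\|\begin{bmatrix}I\\K\end{bmatrix}(I-PK)^{-1}\begin{bmatrix}I&-P\end{bmatrix}\right\|_\infty.$$

Let $\mathcal B_L\subset\mathbb C^{qL}$ be the space of windows $(w(0),\dots,w(L-1))$ of complex solutions to (1). Define
$$e(z):=L^{-1/2}\,(z^{-(L-1)},\dots,z^{-1},1)\otimes I_q,\qquad z\in\mathbb T. \tag{5}$$
This matrix is an isometry, and it maps $\mathcal G(z)$ into $\mathcal B_L$. The ability of a window to expose sinusoids that the plant cannot produce is measured by
$$\varrho_L:=\min\{\operatorname{dist}(e(z)\eta,\mathcal B_L): z\in\mathbb T,\ \eta\perp\mathcal G(z),\ |\eta|=1\}\in[0,1]. \tag{6}$$

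**Lemma 1.** *We have $\varrho_L>0$ for each $L>\ell$. Moreover, there is a constant $\kappa$, depending only on (1), such that $\varrho_L^2\ge1-\kappa/L$ for all $L$.*

*Proof.* See Appendix A. □

## 3 Problem formulation

From now on, the matrices of (1), the order $n$ and the index $\ell$ are unknown. The next assumption stands throughout.

**Assumption 1.** $(A,B)$ is stabilizable and $(A,C)$ is observable.

Detectable plants are covered by applying the results to their observable part.

The experiment is that of [1]. For $k=0,\dots,T$ we record $w^{\rm m}(k)=w(k)+d(k)$, where $w$ is a trajectory of (1) from an arbitrary initial state and $d=(d^y,d^u)$ is noise. We select a window length $L$ with $2\le L\le T+1$ and form
$$\Psi:=\mathcal H_L(w^{\rm m}),\qquad S:=\mathcal H_L(w),\qquad\Delta:=\mathcal H_L(d). \tag{7}$$
Only $\Psi=S+\Delta$ is available. We know a number $\theta>0$ such that
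$$\Delta\Delta^\top\preceq\theta I. \tag{8}$$

**Remark 1.** If $|d(k)|\le\bar d$ for all $k$, then (8) holds with $\theta=L(T-L+2)\bar d^{\,2}$. For $L=\ell+1$, (8) is the energy bound of [1] with $\Theta=\theta I$, except that $\Delta$ also contains the latest sample of $d^u$. This is the form of $\Theta$ used in the examples of [1]. A general matrix bound implies (8) with its largest eigenvalue. ■

We define the *signal level* $\alpha$ as the largest nonnegative number such that
$$SS^\top\succeq\alpha\, e(z)\Pi(z)e(z)^*\qquad\forall z\in\mathbb T. \tag{9}$$
Only sinusoidal trajectories appear in (9). Transients need not be excited, and the columns of $S$ need not span $\mathcal B_L$.

Data alone cannot certify a controller when the order is unknown, because an unreachable unstable mode that starts at zero leaves no trace. We replace knowledge of the order by a quantitative form of stabilizability.

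**Assumption 2.** A number $\beta$ with $0<\beta<\varrho_Lb^\star$ is known.

By Lemma 1, such a number exists for every $L>\ell$, and every $\beta\in(0,b^\star)$ qualifies for large $L$. Our condition on the experiment is the following.

**Assumption 3.** $\alpha/\theta>4/\beta^2$.

**Problem 1.** Under Assumptions 1–3, compute from $\Psi$, $\theta$ and $\beta$ a controller that stabilizes (1).

Section 4.1 extracts from the data a quadratic form that is small on the graph of the plant and large away from it. Section 4.2 turns any form that separates the plant from *some* stabilizing controller into an explicit controller. Section 4.3 combines these steps to solve Problem 1. Sections 4.4–4.6 interpret Assumption 3, remove the need to know $\beta$, and prove optimality.

## 4 Results

### 4.1 A frequency-domain description of the data

Define the trigonometric polynomial matrix
$$\Phi(z):=\theta\,e(z)^*(\Psi\Psi^\top+\theta I)^{-1}e(z),\qquad z\in\mathbb T. \tag{10}$$
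Up to scaling, $\Phi^{-1}$ is a Capon spectrum whose diagonal loading equals the noise bound.

**Lemma 2.** *On $\mathbb T$,*
$$0\prec\Phi\preceq I, \tag{11a}$$
$$\Phi\succeq\tfrac12\varrho_L^2\,\Pi^\perp, \tag{11b}$$
$$\Pi\Phi\Pi\preceq(2\theta/\alpha)\,\Pi\quad\text{if }\alpha>0. \tag{11c}$$

*Proof.* See Appendix B. □

No upper bound on $S$ enters Lemma 2, so the recorded signals may grow exponentially.

### 4.2 Stabilization from a separating quadratic form

Consider an auxiliary system
$$\chi^+=\mathbf F\chi+\mathbf Ew \tag{12}$$
with $\mathbf F$ Schur. Let $W=\left[\begin{smallmatrix}W_{11}&W_{21}^\top\\W_{21}&W_{22}\end{smallmatrix}\right]$ be a real symmetric weight on $(\chi,w)$. The associated Popov function is
$$\Gamma(z):=\begin{bmatrix}(zI-\mathbf F)^{-1}\mathbf E\\I\end{bmatrix}^*W\begin{bmatrix}(zI-\mathbf F)^{-1}\mathbf E\\I\end{bmatrix},\qquad z\in\mathbb T. \tag{13}$$
The associated Riccati equation in $X=X^\top$ is
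$$\begin{aligned}X&=W_{11}+\mathbf F^\top X\mathbf F-N^\top RN,\\ R&:=W_{22}+\mathbf E^\top X\mathbf E,\qquad N:=R^{-1}(W_{21}+\mathbf E^\top X\mathbf F).\end{aligned} \tag{14}$$
A solution is *stabilizing* if $R$ is nonsingular and $\mathbf F-\mathbf EN$ is Schur. We use the following known result, which needs no sign condition on $W$.

**Proposition 1** ([22]). *Let $\mathbf F$ be Schur. Let $\mathcal T$ be the Toeplitz operator with symbol $\Gamma$, that is, the self-adjoint operator on square-summable sequences $\{w(k)\}_{k\ge0}$ with $\langle w,\mathcal Tw\rangle=\int\hat w^*\Gamma\hat w$, where $\hat w(z)=\sum_kw(k)z^{-k}$. If $\mathcal T$ has a bounded inverse, then (14) has a stabilizing solution.*

If $R$ has $p$ positive and $m$ negative eigenvalues, an eigendecomposition gives
$$R=R_+^\top R_+-R_-^\top R_-,\qquad R_+\in\mathbb R^{p\times q},\quad R_-=[R_y\ R_u]\in\mathbb R^{m\times q}, \tag{15}$$
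with $R_u\in\mathbb R^{m\times m}$. Our controller imposes $R_-(w+N\chi)=0$, namely,
$$\chi^+=\mathbf F\chi+\mathbf E\begin{bmatrix}y\\u\end{bmatrix},\qquad u=-R_u^{-1}(R_-N\chi+R_yy). \tag{16}$$

We call $\Gamma$ *separating* if some stabilizing controller, with graph $\mathcal K_0$, has this property: for each $z\in\mathbb T$, $\Gamma(z)$ is negative definite on $\mathcal G(z)$ and positive definite on $\mathcal K_0(z)$.

**Lemma 3.** *Let $\Gamma$ be separating. Then (14) has a stabilizing solution, and $R$ has $p$ positive and $m$ negative eigenvalues. For each factorization (15), $R_u$ is nonsingular and (16) stabilizes (1). Moreover, $\Gamma(z)$ is positive definite on the graph of (16) for each $z\in\mathbb T$.*

*Proof.* See Appendix C. □

The proof follows the argument for positive-negative multipliers [19,20], in coordinates formed by the plant and the comparison controller. Neither of these is needed to compute (16).

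**Remark 2.** The hypotheses of [1, Thm. 1] also yield a separating form. In the notation of [1], take its shift register as (12) and the weight
$$(y-\mathscr Z\chi)^*(\mathscr Q+\epsilon I)^{-1}(y-\mathscr Z\chi)-\chi^*\mathscr A^{-1}\chi.$$
Here $\epsilon>0$ is so small that the strict inequality [1, (G.2)] still holds with $\mathscr Q+\epsilon I$ in place of $\mathscr Q$. The form is negative on $\mathcal G(z)\setminus\{0\}$ by [1, (32)].

Suppose it were nonpositive at a nonzero vector in the graph of the controller $\mathbf K$ of [1]. Then $y=Z\chi$ with $Z=\mathscr Z+(\mathscr Q+\epsilon I)^{1/2}\Upsilon\mathscr A^{-1/2}$ for a complex contraction $\Upsilon$. The matrix $\mathbf F_\ell+\mathbf L_\ell Z+\mathbf B_\ell\mathbf K$ would have the eigenvalue $z\in\mathbb T$. This is impossible, since completing squares in [1, (G.2)] shows that the matrix is Schur for complex contractions too. ■

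### 4.3 From the data to stabilization of the actual system

Let (12) be the register that stores the last $L-1$ samples of $w$, and select
$$[\mathbf F\ \ \mathbf E]:=[0_{q(L-1)\times q}\ \ I_{q(L-1)}],\qquad W:=\theta(\Psi\Psi^\top+\theta I)^{-1}-\tfrac12\beta^2I. \tag{17}$$

**Theorem 1.** *Let (8) and Assumptions 1–3 hold. With the choice (17), equation (14) has a stabilizing solution and the controller (16) is well defined. The point $(x,\chi)=0$ is globally asymptotically stable for the interconnection of (1) and (16), and*
$$b(K)\ge\frac{\beta-2\sqrt{\theta/\alpha}}{\sqrt2}. \tag{18}$$

*Proof.* For (17), the outer matrix in (13) equals $\sqrt L\,e(z)$. Hence $\Gamma=L(\Phi-\frac12\beta^2I)$.

By (11c) and Assumption 3, $\Gamma(z)$ is negative definite on $\mathcal G(z)$. By Assumption 2, some stabilizing controller has a margin $b_0$ with $\varrho_Lb_0>\beta$. For each unit vector $w$ in its graph, (11b) gives
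$$w^*\Phi w\ge\tfrac12\varrho_L^2b_0^2>\tfrac12\beta^2.$$
Thus $\Gamma$ is separating, and Lemma 3 gives all claims except (18).

Let $w$ be a unit vector in the graph of (16). The last claim of Lemma 3, (11a) and (11c) give
$$\beta/\sqrt2<|\Phi^{1/2}w|\le|\Phi^{1/2}\Pi w|+|\Phi^{1/2}\Pi^\perp w|\le\sqrt{2\theta/\alpha}+|\Pi^\perp w|.$$
This proves (18). □

Theorem 1 solves Problem 1, with no distinction between $p\ell=n$ and $p\ell>n$.

### 4.4 Interpretation and verification of Assumption 3

The signal level is bounded below by the excitation of the input alone. For $T\ge L+h-1$, let
$$\alpha_h:=\lambda_{\min}\big(\mathcal H_{L+h}(u)\mathcal H_{L+h}(u)^\top\big).$$
This number can be bounded before the experiment from the applied input and a bound on $d^u$.

**Lemma 4.** *The following statements hold for every input and every initial state.*

*(i) We have $\alpha\ge c\,\alpha_n$, where $c>0$ depends only on (1) and $L$. If $A$ has no eigenvalue on $\mathbb T$, one can take*
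$$c=\frac{L}{L+n}\cdot\frac{\min_{z\in\mathbb T}|\det(zI-A)|^2}{\max_{z\in\mathbb T}|\det(zI-A)|^2}. \tag{19}$$

*(ii) For each $\epsilon\in(0,1)$ and each sufficiently large $L$, there is an $h$ such that $\alpha\ge(1-\epsilon)\alpha_h$. The required size of $L$ depends only on (1) and $\epsilon$, and $h$ depends only on these and on $L$.*

*Proof.* See Appendix D. □

Lemma 4 is related to the fundamental lemma [23] and its quantitative versions [24,25]. It needs no reachability, since only sinusoids matter in (9). In particular, the constant (19) does not depend on $B$ or $C$.

Assumption 3 can also be replaced by a condition on the measured record. Let $\mu$ be the maximum over $z\in\mathbb T$ of the $m$-th smallest eigenvalue of $\Phi(z)$. By (11c), $\mu\le2\theta/\alpha$ when $\alpha>0$.

**Lemma 5.** *If $\varrho_L>0$, then $\Pi\Phi\Pi\preceq(2\mu/\varrho_L^2)\Pi$ on $\mathbb T$.*

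*Proof.* See Appendix E. □

The signal level enters Theorem 1 only through (11c). The theorem therefore remains valid with $\theta/\alpha$ replaced by $\mu/\varrho_L^2$. Given a lower bound $\varrho>0$ on $\varrho_L$, it suffices to check $4\mu<\varrho^2\beta^2$ on the noisy data.

### 4.5 Extension to the case of an unknown margin

The weight (17) contains $\beta$. To avoid it, we consider, for $\gamma>0$,
$$\Gamma_\gamma(z):=\big(\gamma I-\Phi(z)^{-1}\big)^{-1}. \tag{20}$$

**Lemma 6.** *If $\varrho_L>0$ and*
$$\frac{2}{\varrho_L^2}<\gamma<\frac{b^{\star2}\alpha}{2\theta}, \tag{21}$$
*then $\Gamma_\gamma$ is well defined on $\mathbb T$ and separating.*

*Proof.* See Appendix F. □

The matrix $\Gamma_\gamma$ is then real rational, Hermitian on $\mathbb T$, and free of poles there. Partial fractions give $\Gamma_\gamma=Z+Z^*$ on $\mathbb T$, where $Z=D_Z+C_Z(zI-\mathbf F)^{-1}\mathbf E$ with $\mathbf F$ Schur. Hence $\Gamma_\gamma$ has the form (13) with
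$$W_{11}=0,\qquad W_{21}=C_Z,\qquad W_{22}=D_Z+D_Z^\top. \tag{22}$$

**Theorem 2.** *Let (8) and Assumption 1 hold. If $\varrho_L>0$ and (21) holds, the controller (16) obtained from (22) is well defined and stabilizes (1).*

*In particular, take $\gamma=2(1+L^{-1/2})$, so that the design uses only the data, $\theta$ and $L$. For each $s>4/b^{\star2}$ there is an $L_0$, depending only on (1) and $s$, such that the design stabilizes (1) whenever $L\ge L_0$ and $\alpha/\theta\ge s$.*

*Proof.* The first claim follows from Lemmas 3 and 6. By Lemma 1, for all large $L$,
$$\frac2{\varrho_L^2}\le\frac{2}{1-\kappa/L}<2(1+L^{-1/2})<\frac{b^{\star2}s}{2}.$$
Thus (21) holds whenever $\alpha/\theta\ge s$. □

### 4.6 Optimality of the threshold

Below the threshold, the same record can come from plants that admit no common controller.

**Theorem 3.** *Let $\beta\in(0,1)$ and $0<s<4/\beta^2$. There are a finite family $\mathcal P$ of minimal single-input single-output plants of the form (1), a number $\theta>0$ and an integer $L_0$ with the following properties.*

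*(i) No LTI controller stabilizes all plants in $\mathcal P$.*

*(ii) For each $L\ge L_0$, each plant in $\mathcal P$ satisfies $\varrho_Lb^\star>\beta$.*

*(iii) For each $L\ge L_0$, there is one record $\{w^{\rm m}(k)\}_{k=0}^T$ that each plant in $\mathcal P$ can generate with noise satisfying (8) and with $\alpha/\theta>s$.*

*Proof.* See Appendix G. □

Any rule that maps data to an LTI controller fails on this record for some member of $\mathcal P$, even if the rule knows $\mathcal P$. Given $c\in(0,4)$, take $s=c/\beta^2$, which exceeds $c/b^{\star2}$ for each plant in $\mathcal P$. Since $\mathcal P$ is finite, no design achieves the stabilization guarantee of Theorem 1, or that of the second part of Theorem 2, with $c$ in place of 4.

## 5 Examples

The bounds in this section are derived analytically. In both examples $L=3$, $0<\delta\le0.01$ and $x_2(0)=0$. The input $u$ is fixed with $\alpha_n>0$, and $\mathcal E:=\sum_{k=0}^T|u(k)|^2$.

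### 5.1 Example for the case $p\ell=n$

Consider the minimal plant
$$x_1^+=2x_1+u,\qquad x_2^+=\delta u,\qquad y=x_1+x_2, \tag{23}$$
for which $n=\ell=2$. Its graph is the kernel of
$$E(z)=[z^2-2z,\ \ 2\delta-(1+\delta)z],$$
and $1.98\le|E(z)|^2\le10.07$ on $\mathbb T$. The space $\mathcal B_3$ is the hyperplane orthogonal to the coefficient vector of $E$, whose squared norm is at most $6.03$. Hence
$$\varrho_3\ge\sqrt{1.98/(3\cdot6.03)}>0.33.$$

The feedback $u=-2y$ gives the characteristic polynomial $z^2+2\delta z-4\delta$. It is Schur and has modulus at least $0.94$ on $\mathbb T$. Thus
$$b^\star\ge0.94/\sqrt{5\cdot10.07}>0.13.$$
Assumption 2 holds with $\beta=0.04$, and (19) gives $\alpha\ge\alpha_2/15$. Theorem 1 therefore stabilizes (23), for every admissible noise, if
$$\theta<\alpha_2/37500. \tag{24}$$
This bound is independent of $\delta$.

Now apply [1] with $\Theta=\theta I$, and suppose that the noise happens to be zero. The data satisfy
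$$y(k)-2y(k-1)-(1+\delta)u(k-1)=-2x_2(k-1),$$
and $\sum_kx_2(k)^2\le\delta^2\mathcal E$. Multiplying by $1-z^{-1}$ shows that the model
$$y(k)-3y(k-1)+2y(k-2)=(1+\delta)\big(u(k-1)-u(k-2)\big)$$
has residual energy at most $16\delta^2\mathcal E$. Its coefficient vector has squared norm at least 16. It thus belongs to the consistent set $\mathcal C$ of [1] whenever $\theta\ge\delta^2\mathcal E$.

This model has an unreachable eigenvalue at 1. For $\theta\ge\delta^2\mathcal E$, the design of [1] therefore fails, as does every test that requires stabilization of all of $\mathcal C$. The ratio between the bound (24) and $\delta^2\mathcal E$ tends to infinity as $\delta\to0$.

### 5.2 Example for the case $p\ell>n$

Append to (23) the decoupled channel $x_3^+=u_2$, $y_2=x_3$. Now $n=3<4=p\ell$. The new channel has $\varrho_3^2=2/3$, and it has margin $1/\sqrt2$ under the zero controller. Thus $\beta=0.04$ remains valid. By (19), $\alpha\ge\alpha_3/18$, so Theorem 1 applies for $\theta<\alpha_3/45000$.

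The method of [1] calls for an artificial system of order one. With zero noise, its matrix $\Psi_0^{\rm aug}$ is a square matrix times the matrix of augmented states and input windows. Removing the contribution of $x_2$ leaves a matrix without full row rank. That contribution has squared norm at most $\delta^2\mathcal E$, whichever artificial system is selected. Hence [1, Assumption 4] fails for every artificial system when $\Theta^{\rm aug}\succeq\theta I$ and $\theta\ge\delta^2\mathcal E$.

## 6 Conclusion

We have designed output-feedback controllers from noisy inputs and outputs for stabilizable and observable MIMO systems of unknown order. Under an isotropic energy bound and for long windows, the required signal-to-noise ratio approaches $4/b^{\star2}$. No design of LTI controllers improves the constant in the worst case. The exact threshold for a fixed short window remains open, as do performance objectives and anisotropic noise bounds.

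## Appendix A. Proof of Lemma 1

By observability, $x(k)$ is a fixed linear function of $(w(k),\dots,w(k+\ell-1))$, and so is $x(k+\ell)$.

Let $L>\ell$ and $e(z)\eta\in\mathcal B_L$. Then $w(k)=z^k\eta$, $0\le k\le\ell$, is a trajectory. Its states satisfy $x(1)=zx(0)$, so $\eta\in\mathcal G(z)$. The distance in (6) thus never vanishes, and compactness gives $\varrho_L>0$.

For the second claim, take $z\in\mathbb T$ and a unit vector $\eta=(\eta_y,\eta_u)\perp\mathcal G(z)$. The row $[\eta_y^*C\ \ \eta_u^*]$ annihilates $\ker[A-zI\ \ B]$. By stabilizability, the latter matrix has full row rank on $\mathbb T$. Hence
$$[\eta_y^*C\ \ \eta_u^*]=\xi^*[A-zI\ \ B],\qquad|\xi|\le c_1,$$
with $c_1$ independent of $z$ and $\eta$.

Every trajectory satisfies $\eta^*w(k)=\xi^*(x(k+1)-zx(k))$. Therefore
$$\sum_{k=0}^{L-1}z^{-k}\eta^*w(k)=\xi^*\big(z^{-(L-1)}x(L)-zx(0)\big).$$
Let $v\in\mathcal B_L$ be the window of this trajectory. For $L\ge\ell$ we have $|x(0)|+|x(L)|\le c_2|v|$, with $c_2$ independent of $L$. It follows that $|v^*e(z)\eta|\le c_1c_2|v|/\sqrt L$.

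The projection of the unit vector $e(z)\eta$ onto $\mathcal B_L$ thus has squared norm at most $c_1^2c_2^2/L$. The claim holds with $\kappa=\max\{\ell,c_1^2c_2^2\}$. □

## Appendix B. Proof of Lemma 2

Since $e(z)$ is an isometry, (11a) follows from (10). Regularized least squares gives, for each $w\in\mathbb C^q$,
$$w^*\Phi(z)w=\min_g\big\{|e(z)w-\Psi g|^2+\theta|g|^2\big\}. \tag{B.1}$$

Both $e(z)\Pi w$ and $Sg$ belong to $\mathcal B_L$. By (6) and (8), for every $g$,
$$\varrho_L|\Pi^\perp w|\le|e(z)w-Sg|\le|e(z)w-\Psi g|+\sqrt\theta\,|g|.$$
The square of the right side is at most twice the cost in (B.1). Minimizing over $g$ proves (11b).

Let $w\in\mathcal G(z)$ and $\alpha>0$. By (9), $e(z)\Pi(z)=SD$ for some $D$ with $\|D\|^2\le1/\alpha$. With $g=Dw$, the cost in (B.1) is
$$|\Delta g|^2+\theta|g|^2\le2\theta|w|^2/\alpha.$$
This proves (11c). □

## Appendix C. Proof of Lemma 3

Let $H$ contain coprime factors of the comparison controller, so that $U:=[H\ G]$ is a unit.

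*Step 1: solvability.* Multiplication by $U$ is a bounded bijection of the one-sided square-summable sequences. Hence $\mathcal T$ is congruent to the Toeplitz operator with symbol $U^*\Gamma U$. By separation and compactness of $\mathbb T$, the first diagonal block of this operator is uniformly positive and the second is uniformly negative. The Schur complement of the first block is then uniformly negative. Thus $\mathcal T$ has a bounded inverse, and Proposition 1 gives a stabilizing solution.

*Step 2: factorization.* Equation (14) states that, for all $\chi$ and $w$,
$$\begin{bmatrix}\chi\\w\end{bmatrix}^*W\begin{bmatrix}\chi\\w\end{bmatrix}+(\mathbf F\chi+\mathbf Ew)^*X(\mathbf F\chi+\mathbf Ew)-\chi^*X\chi=(w+N\chi)^*R(w+N\chi).$$
If $z\chi=\mathbf F\chi+\mathbf Ew$ with $z\in\mathbb T$, the two terms in $X$ cancel. Hence, on $\mathbb T$,
$$\Gamma=V^*RV,\qquad V(z):=I+N(zI-\mathbf F)^{-1}\mathbf E.$$
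The matrix $V$ is a unit because $\mathbf F$ and $\mathbf F-\mathbf EN$ are Schur. By separation, $\Gamma(z)$ has $p$ positive and $m$ negative eigenvalues, and so does $R$. In particular, $\left[\begin{smallmatrix}R_+\\R_-\end{smallmatrix}\right]$ is nonsingular for each factorization (15).

*Step 3: $R_-VG$ is a unit.* Consider the unit
$$M=\begin{bmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{bmatrix}:=\begin{bmatrix}R_+\\R_-\end{bmatrix}V\,[H\ G].$$
On $\mathbb T$, separation reads
$$M_{11}^*M_{11}\succ M_{21}^*M_{21},\qquad M_{22}^*M_{22}\succ M_{12}^*M_{12}. \tag{C.1}$$

Multiply the off-diagonal blocks of $M$ by $\tau\in[0,1]$. A vector $(a_1,a_2)$ in the kernel of the resulting matrix satisfies
$$|M_{11}a_1|^2+|M_{22}a_2|^2\le|M_{12}a_2|^2+|M_{21}a_1|^2,$$
so it is zero by (C.1). The determinant therefore stays nonzero on $\mathbb T$ for all $\tau$.

Consequently, $\det M_{11}\det M_{22}$ has the same winding number as $\det M$, namely zero. Both factors are analytic functions of $1/z$ on the closed unit disk. By the argument principle, neither vanishes there. Thus $M_{22}=R_-VG$ is a unit, and its value $R_u$ at $z=\infty$ is nonsingular.

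*Step 4: stability.* Let $(x,\chi)$ satisfy the closed-loop eigenvector equation for some $z$ with $|z|\ge1$. Let $w=(y,u)$ be the corresponding signals, and put $v=u-K_0x$. Then
$$x=(zI-A-BK_0)^{-1}Bv,\qquad w=G(z)v,\qquad\chi=(zI-\mathbf F)^{-1}\mathbf Ew.$$
The control law gives $M_{22}(z)v=0$. Hence $v=0$ and $(x,\chi)=0$, so the closed-loop matrix is Schur.

Finally, let $\tilde H$ contain coprime factors of (16). The control law gives the rational identity $R_-V\tilde H=0$. For $z\in\mathbb T$ and nonzero $w\in\operatorname{im}\tilde H(z)$, it follows that $w^*\Gamma w=|R_+Vw|^2>0$. □

## Appendix D. Proof of Lemma 4

For $v\in\mathbb C^{qL}$, let $F_v(z):=\sqrt L\,v^*e(z)$. This is a polynomial row in $z^{-1}$ of degree less than $L$. The entries of $v^*S$ are $(F_vw)(k)$, $k=L-1,\dots,T$. By (9), $\alpha$ is the largest number such that
$$|v^*S|^2\ge\frac\alpha L\|F_v\Pi\|_\infty^2\qquad\forall v. \tag{D.1}$$
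The next claim is also used in Appendix G.

**Claim 1.** *For each $\epsilon\in(0,1)$ there is an $n_0$, depending only on (1) and $\epsilon$, such that for all $L$ and $v$,*
$$(1-\epsilon)\|F_v\Pi\|_\infty^2\le(L+n_0)\int|F_v\Pi|^2.$$

*Proof.* The matrix $G_0:=\det(I-z^{-1}(A+BK_0))\,G$ is a polynomial in $z^{-1}$. On $\mathbb T$, it has full column rank and image $\mathcal G(z)$. Approximate $\sqrt{1-\epsilon/2}\,(G_0^*G_0)^{-1/2}$ uniformly by a trigonometric polynomial $Y$, so closely that $G_1:=G_0Y$ satisfies $(1-\epsilon)I\preceq G_1^*G_1\preceq I$. Then $(1-\epsilon)\Pi\preceq G_1G_1^*\preceq\Pi$.

After multiplication by a power of $z^{-1}$, $G_1$ is a polynomial in $z^{-1}$ of some degree $n_0$. Since $F_vG_1$ has at most $L+n_0$ coefficients, the Cauchy–Schwarz inequality gives
$$(1-\epsilon)\|F_v\Pi\|_\infty^2\le\|F_vG_1\|_\infty^2\le(L+n_0)\int|F_vG_1|^2\le(L+n_0)\int|F_v\Pi|^2.\qquad\square$$

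Let $a_0:=\det(I-z^{-1}A)$. For $h\ge n$, let $a$ be the product of $a_0$ and a scalar polynomial in $z^{-1}$ of degree at most $h-n$. Then $J_a:=a\left[\begin{smallmatrix}P\\I\end{smallmatrix}\right]$ is a polynomial in $z^{-1}$ of degree at most $h$.

By the Cayley–Hamilton theorem, $(aw)(k)=(J_au)(k)$ for $k\ge h$, whatever the initial state. Applying $F_v$ gives
$$\alpha_h\int|F_vJ_a|^2\le\sum_{k=L+h-1}^T|(aF_vw)(k)|^2\le\|a\|_\infty^2\,|v^*S|^2. \tag{D.2}$$
Away from the eigenvalues of $A$, the matrix $\left[\begin{smallmatrix}P\\I\end{smallmatrix}\right]$ has image $\mathcal G(z)$ and singular values at least one. By continuity,
$$|F_vJ_a|\ge|a|\,|F_v\Pi|\quad\text{on }\mathbb T. \tag{D.3}$$

*(i)* Take $a=a_0$ and $h=n$. Both $\int|a_0|^2|F_v\Pi|^2$ and $\|F_v\Pi\|_\infty^2$ are squared norms on the finite-dimensional space of functions $F_v\Pi$. These norms are equivalent, so (D.1)–(D.3) give a constant $c>0$. The value (19) follows from (D.1), (D.2) and
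$$\min_{\mathbb T}|a_0|^2\,\|F_v\Pi\|_\infty^2\le\|F_vJ_{a_0}\|_\infty^2\le(L+n)\int|F_vJ_{a_0}|^2.$$

*(ii)* Take $n_0$ from Claim 1 for $\epsilon/3$, and fix $L$. As $j\to\infty$, the function $|a_0|\min\{j,1/|a_0|\}$ increases to one outside a finite set. Approximate the continuous function $\min\{j,1/|a_0|\}$ uniformly by a trigonometric polynomial, multiply by $a_0$ and a power of $z^{-1}$, and normalize. This gives, for some $h$, a polynomial $a$ as above with
$$\|a\|_\infty\le1,\qquad\int(1-|a|^2)\le\frac{\epsilon}{3(L+n_0)}.$$
Claim 1 then yields
$$\int|a|^2|F_v\Pi|^2\ge\frac{1-2\epsilon/3}{L+n_0}\|F_v\Pi\|_\infty^2.$$
By (D.1)–(D.3), $\alpha\ge(1-2\epsilon/3)L\alpha_h/(L+n_0)$. For large $L$, this is at least $(1-\epsilon)\alpha_h$. □

## Appendix E. Proof of Lemma 5

Fix $z\in\mathbb T$ and a unit vector $w\in\mathcal G(z)$. The space $\operatorname{span}\{w\}\oplus\mathcal G(z)^\perp$ has dimension $p+1$. It therefore meets the span of the $m$ lowest eigenvectors of $\Phi(z)$ in a unit vector $\xi$, and $\xi^*\Phi\xi\le\mu$.

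Choose a unit vector $\eta\perp\mathcal G(z)$ with $\xi\in\operatorname{span}\{w,\eta\}$, and set $\Phi_2:=[w\ \eta]^*\Phi[w\ \eta]$. Its two eigenvalues are positive and at most $\mu$ and 1, respectively. Thus $\det\Phi_2\le\mu$.

By (11b), $\Phi_2-\operatorname{diag}(0,\varrho_L^2/2)\succeq0$. Taking its determinant gives $\det\Phi_2\ge\frac12\varrho_L^2\,w^*\Phi w$. Hence $w^*\Phi w\le2\mu/\varrho_L^2$. □

## Appendix F. Proof of Lemma 6

By (21), $\alpha>0$ and some stabilizing controller has a margin $b_0$ with $\gamma<b_0^2\alpha/(2\theta)$. Let $\mathcal K_0$ be its graph. Fix $z\in\mathbb T$ and put $\Lambda:=\gamma I-\Phi^{-1}$.

Let $\eta\perp\mathcal G$ and $w=\Phi^{-1}\eta$. By (11b),
$$\eta^*\Phi^{-1}\eta=\eta^*\Pi^\perp w\le\frac{|\eta|}{\varrho_L}\sqrt{2\,\eta^*\Phi^{-1}\eta}.$$
Hence $\eta^*\Phi^{-1}\eta\le2|\eta|^2/\varrho_L^2$, and $\Lambda$ is positive definite on the $p$-dimensional space $\mathcal G^\perp$.

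Next let $\eta\perp\mathcal K_0$. By (4), the projector onto $\mathcal K_0$ along $\mathcal G$ has norm at most $1/b_0$. The complementary projector $Q$, onto $\mathcal G$, has the same norm. Thus
$$|\eta|^2=\eta^*Q\eta=(\Pi\eta)^*Q\eta\le|\Pi\eta|\,|\eta|/b_0.$$
The Cauchy–Schwarz inequality and (11c) give
$$|\Pi\eta|^4\le(\eta^*\Phi^{-1}\eta)(\eta^*\Pi\Phi\Pi\eta)\le(\eta^*\Phi^{-1}\eta)\frac{2\theta}{\alpha}|\Pi\eta|^2.$$
Hence $\eta^*\Phi^{-1}\eta\ge b_0^2\alpha|\eta|^2/(2\theta)$, and $\Lambda$ is negative definite on the $m$-dimensional space $\mathcal K_0^\perp$.

It follows that $\Lambda$ is nonsingular, with $p$ positive and $m$ negative eigenvalues. For nonzero $w\in\mathcal G$, the vector $\Lambda^{-1}w$ is $\Lambda$-orthogonal to $\mathcal G^\perp$, a positive subspace of maximal dimension. Therefore
$$w^*\Lambda^{-1}w=(\Lambda^{-1}w)^*\Lambda(\Lambda^{-1}w)<0.$$
The same argument with opposite signs shows that $\Lambda^{-1}$ is positive definite on $\mathcal K_0$. □

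## Appendix G. Proof of Theorem 3

We use the variable $\lambda=1/z$ and denote the open unit disk by $\mathbb D$. Step 3 uses the classical view of simultaneous stabilization as an avoidance problem for analytic functions [26].

*Step 1: a set of nearby lines.* Choose $\psi\in(0,\pi/2)$ and numbers $\beta_1,\theta_1,\theta$ such that
$$\beta<\beta_1<\sin\psi,\qquad\tfrac14\sin^2\psi<\theta_1<\theta<1/s.$$
This is possible because $s\beta^2<4$. Put $t:=\tan\psi$. For $\zeta\in\mathbb C$, let $Q(\zeta)$ be the orthogonal projector onto the line spanned by $(1,\zeta)$. Put $M_0:=\frac12(Q(0)+Q(t))$.

For $\vartheta\in[0,\psi]$,
$$Q(\tan\vartheta)=\frac12I+\frac12\begin{bmatrix}\cos2\vartheta&\sin2\vartheta\\\sin2\vartheta&-\cos2\vartheta\end{bmatrix}.$$
Since $|2\vartheta-\psi|\le\psi$,
$$\|Q(\tan\vartheta)-M_0\|^2=\tfrac14\big(1+\cos^2\psi-2\cos\psi\cos(2\vartheta-\psi)\big)\le\tfrac14\sin^2\psi.$$
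By continuity, there is a $\delta>0$ such that, on the rectangle
$$\Omega:=\{\zeta:-\delta<\operatorname{Re}\zeta<t+\delta,\ |\operatorname{Im}\zeta|<\delta\},$$
we have
$$\|Q(\zeta)-M_0\|^2\le\theta_1,\qquad\sin\psi\,\frac{|1+\zeta^2|}{1+|\zeta|^2}\ge\beta_1. \tag{G.1}$$

*Step 2: the plants and their margins.* Let $\mathcal F$ be the countable set of polynomials $f=\sum_jf_j\lambda^j$ with rational coefficients, $f(\overline{\mathbb D})\subset\Omega$ and $f_0>t$. With each $f\in\mathcal F$ associate the plant
$$\sum_jf_jy(k-j)=u(k-1). \tag{G.2}$$
For $n=\max\{\deg f,1\}$, the state $(y(k),\dots,y(k-n+1))$ gives a minimal realization of the form (1). The column $G_f:=(\lambda,f)$ contains coprime factors of its transfer function.

Let $H:=(1+f_0f,\ (f-f_0)/\lambda)$. Its entries are polynomials, and the first is nonzero at $\lambda=0$. Moreover, $\det[H\ G_f]=f_0(1+f^2)$ has no zero in $\overline{\mathbb D}$ by (G.1). Hence $H$ defines a stabilizing controller. On $\mathbb T$ we have $|H|^2=(1+f_0^2)(1+|f|^2)$, so
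$$b^\star\ge\min_{\mathbb T}\frac{|\det[H\ G_f]|}{|H|\,|G_f|}=\frac{f_0}{\sqrt{1+f_0^2}}\min_{\mathbb T}\frac{|1+f^2|}{1+|f|^2}\ge\beta_1. \tag{G.3}$$

*Step 3: a finite subfamily has no common controller.* We first show that every meromorphic function $h$ on $\mathbb D$ with $h(0)=0$ agrees with some $f\in\mathcal F$ at some point of $\mathbb D$.

Put $t':=t+\delta/2$. Let $\omega:\mathbb D\to\Omega$ be the conformal map with $\omega(0)=t'$ and $\omega'(0)<0$. By symmetry and uniqueness, $\omega$ has real Taylor coefficients and maps $(-1,1)$ decreasingly onto $(-\delta,t+\delta)$. Hence $\omega([0,r^2])=[0,t']$ for some $r\in(0,1)$. For $c\in[0,1]$ and $\tau\in(-1,1)$, define
$$f_{c,\tau}(\lambda):=\omega\Big(c\,\lambda\,\frac{\tau-\lambda}{1-\tau\lambda}\Big).$$
These functions map $\mathbb D$ into $\Omega$, have real coefficients, and equal $t'$ at zero. There are two cases.

* Suppose $h(\lambda_0)\in[0,t']$ for some $\lambda_0$ with $|\lambda_0|=r$. Take $\tau=2\operatorname{Re}\lambda_0/(1+r^2)$. Then $\lambda_0(\tau-\lambda_0)=r^2(1-\tau\lambda_0)$, so $f_{c,\tau}(\lambda_0)=\omega(cr^2)$. This equals $h(\lambda_0)$ for some $c$.
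* Otherwise, write $h=h_1/h_2$ with holomorphic functions having no common zero. For $\zeta\in[0,t']$, the function $h_1-\zeta h_2$ has no zero on $|\lambda|=r$. Its number of zeros inside that circle is then independent of $\zeta$, and it is positive for $\zeta=0$. Thus $h$ takes the value $t'$, that is, it meets the constant $f_{0,0}$.

In both cases $h-f_{c,\tau}$ has a zero for some $c$ and $\tau$. This zero is isolated because $h(0)\ne t'$. The function $f_{c,\tau}$ is a locally uniform limit of members of $\mathcal F$: contract the argument, truncate the Taylor series and round the coefficients. By Hurwitz's theorem, $h$ meets a member of $\mathcal F$.

Now enumerate $\mathcal F$, starting with three distinct constants. Suppose that, for each $j\ge3$, a controller $K_j$ stabilizes the first $j$ plants. Set $\tilde h_j(\lambda):=\lambda K_j(1/\lambda)$, so that $\tilde h_j(0)=0$. For each of these plants, the function
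$$H_yf-\lambda H_u=H_y(f-\tilde h_j)$$
has no zero in $\mathbb D$, where $H_y,H_u$ are the coprime factors of $K_j$. Thus $\tilde h_j$ meets none of the first $j$ polynomials.

In particular, all $\tilde h_j$ omit three fixed values. By Montel's theorem, a subsequence converges locally uniformly, in the spherical metric, to a meromorphic function $h$ with $h(0)=0$. This limit meets some $f\in\mathcal F$, at an isolated point since $f(0)\neq0$. By Hurwitz's theorem, all late members of the subsequence meet $f$ as well, which is a contradiction.

Hence some finite subfamily $\mathcal P$ satisfies (i). Property (ii) follows for all large $L$ from (G.3) and Lemma 1.

*Step 4: a common record.* Let $D(z):=\operatorname{diag}(\lambda,1)$, which is unitary on $\mathbb T$. The projector of the plant (G.2) is $\Pi_f=DQ(f)D^*$. With $M:=DM_0D^*$, (G.1) gives
$$\|M-\Pi_f\|_\infty^2\le\theta_1.$$
These functions have real Fourier coefficients, and we let them act on two-sided sequences by convolution.

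Let $\nu:\mathbb Z\to\mathbb R^2$ vanish except for $\nu(k_0)=(1,0)$ and $\nu(3k_0)=(0,1)$. Put $T:=4k_0$ and
$$w^{\rm m}:=M\nu,\qquad w:=\Pi_f\nu,\qquad d:=(M-\Pi_f)\nu.$$
The record $w^{\rm m}$ does not depend on $f$. We have $w=G_f\xi$ with the scalar signal $\xi:=(G_f^*/|G_f|^2)\nu$. Hence $w$ satisfies (G.2) and is a trajectory of the plant.

For any square-integrable $1\times2$ function $Y$ on $\mathbb T$,
$$\lim_{k_0\to\infty}\sum_{k=L-1}^{T}|(Y\nu)(k)|^2=\int|Y|^2. \tag{G.4}$$
Indeed, the two square-summable impulse responses move away from each other and from the ends of the summation interval.

Fix $L$, and let $F_v$ be as in Appendix D. By (G.4),
$$|v^*\Delta|^2\to\int|F_v(M-\Pi_f)|^2\le\theta_1|v|^2.$$
Quadratic forms in finitely many variables that converge pointwise converge uniformly on the unit sphere. Since $\theta_1<\theta$, (8) holds for large $k_0$.

For the signal level, let $\varphi:=F_vG_f$, a scalar polynomial in $\lambda$ of degree less than $L+n$. By (G.4),
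$$|v^*S|^2=\sum_{k=L-1}^T|(\varphi\xi)(k)|^2\ \longrightarrow\ \int\frac{|\varphi|^2}{|G_f|^2}=\int|F_v\Pi_f|^2.$$
The convergence of the sum holds for every polynomial $\varphi$ of degree less than $L+n$, and the limit is a positive definite form in its coefficients. Hence, given $\epsilon\in(0,1)$, all large $k_0$ satisfy
$$|v^*S|^2\ge(1-\epsilon)\int|F_v\Pi_f|^2\qquad\forall v.$$
Claim 1 and (D.1) now give
$$\alpha\ge(1-\epsilon)^2\frac{L}{L+n_0}.$$

Since $s\theta<1$, we can choose $\epsilon$ with $(1-\epsilon)^2>s\theta$. Since $\mathcal P$ is finite, we can then choose $L_0$ such that (ii) holds and the last bound exceeds $s\theta$ for all plants in $\mathcal P$ and all $L\ge L_0$. For each such $L$, one sufficiently large $k_0$ serves all plants in $\mathcal P$. This proves (iii). □
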